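\documentclass[12pt,abstract]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A conservation law for Nash equilibria of asymmetric multi-player zero-sum games with two strategic variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study smooth zero-sum games of $n$ asymmetric players, each of whom has two strategic variables, such as output and price. The equilibrium generally depends on which variables the players choose. We find the part that does not.
\begin{enumerate}
\item Every list of marginal deviations, one for each player, that third parties cannot tell apart gives an equation, which we call a conservation law. It holds at every interior equilibrium under every regular choice of variables. Near a nondegenerate equilibrium these laws are the only restrictions, if players may combine their two variables linearly.
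\item With three players whose variables are related by a map with symmetric Jacobian, a law exists whenever the total dimension is odd. With four or more players, scalar variables and nonzero cross effects, a law exists throughout a neighborhood if and only if the variables are locally related through a single aggregator.
\item For affine relations and some nonlinear ones, under regularity conditions, the law holds in expectation in every period of every interior Nash equilibrium of the repeated game. Private information and mixing are allowed, provided each player sees only his own part of the outcome.
\end{enumerate}
Under relative profit maximization with arbitrary constant marginal costs, the law fixes total output for symmetric linear demand, the average price for logit demand, and the average Lerner index for CES demand.
\end{abstract}

\begin{description}
\item[Keywords:] asymmetric multi-player zero-sum game, two strategic variables, conservation law, relative profit maximization
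\end{description}

\section{Introduction}

We study a zero-sum game in which Player $i$ has two strategic variables, $t_i$ and $s_i$. In the leading case the players are firms that maximize relative profits, $t_i$ is an output and $s_i$ is a price. The choice between the variables is known to be irrelevant when there are two players or the players are symmetric\footnote{See \cite{st17} and \cite{hst}, and the assumptions made there.}. \cite{st18a} treat three players of whom two are alike. They show that the choice of the third player is irrelevant while the other choices matter, and they propose an extension to general multi-player zero-sum games. Equivalence of equilibria cannot go much further\footnote{\cite{st18b} extend the result to $n$ players of whom all but one are alike. They also show that it fails for two pairs of like players.}.

Their oligopoly example, however, contains a regularity on which they do not comment. Its six patterns of competition give four different equilibria, but in all of them the outputs add up to $(3a-2c_A-c_C)/(b+2)$\footnote{The denominator of $x_C$ in their Pattern 1 has a misprinted sign. We read it as in their Pattern 2.}. This is an instance of a general law that needs no symmetry among the players. In Section \ref{main} we prove the following results for smooth games and interior equilibria.
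\begin{enumerate}
\item Every list of marginal deviations that third parties cannot tell apart gives an equation that holds under every regular choice of strategic variables (Theorem \ref{t1}).
\item For three players and a symmetric Jacobian, the number of independent laws has the same parity as the total dimension. For four or more players with scalar variables and nonzero cross effects, a law exists throughout a neighborhood exactly when there is a local aggregator (Theorem \ref{t2}).
\item Near a nondegenerate equilibrium, every outcome that obeys the laws is a local equilibrium for some linear combinations of the two variables (Theorem \ref{t3}).
\item For affine relations and a class of nonlinear ones, under regularity conditions, the laws survive repetition, private information and mixing, as long as each player observes only his own part of the outcome. They then hold in expectation (Theorem \ref{t4}).
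\end{enumerate}

Section \ref{ex} applies these results to relative profit maximization with unequal costs. The first three statements below cover the interior Cournot, Bertrand, price-quantity and regular supply function equilibria at once.
\begin{enumerate}
\item With constant marginal costs, these equilibria have the same total output under symmetric linear demand, the same average price under logit demand, and the same average Lerner index under CES demand.
\item With a homogeneous good, where we consider outputs and supply functions, the price equals the average of the marginal costs.
\item Three single-product firms obey a law under any demand derived from a smooth quasi-linear utility function.
\item Let demand be linear with nonzero cross effects, and let objectives be linear in profits. If first-order conditions determine the outputs, then a nonzero linear index of output is conserved for all costs only if the objectives are linearly dependent (Theorem \ref{t5}). So there is no such index for ordinary profit maximizers.
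\end{enumerate}

The closest earlier result for asymmetric firms is in \cite{st14}. They solve the linear Cournot and Bertrand models and show that Bertrand competition moves output toward firms with below-average cost. For that model equality of total outputs can be read off the explicit solutions, so our contribution is the general law, its exact scope and its robustness. Unlike \cite{st18a}, we assume differentiability. The idea of adding incentive constraints over deviations that cannot be attributed comes from the theory of budget-balanced teams\footnote{See \cite{hol}, \cite{rmm} and \cite{lm}. \cite{bv} add first-order conditions to show that Cournot output does not depend on the distribution of costs. For the link between relative payoffs and aggregate-taking behavior in symmetric games see \cite{vr}, \cite{pos} and \cite{aa}. \cite{lun} proposes relative profit incentives as a remedy for collusion.}.

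\section{The model}

The players are $1,\dots,n$, with $n\geq 2$. The variables $t_i$ and $s_i$ of Player $i$ lie in $\R^{d_i}$, and $d=\sum_i d_i$. An outcome is a point $t=(t_1,\dots,t_n)$ of an open set $T\subset\R^d$. The second variables are given by
\[s_i=f_i(t),\quad i=1,\dots,n.\]
The payoff functions satisfy
\[u_1(t)+\dots+u_n(t)=0\quad\text{for all }t.\]
All $f_i$ and $u_i$ are smooth. We write $D$ for the derivative with respect to $t$ and $D_i$ for the derivative with respect to $t_i$. Derivatives of real functions are row vectors. Put
\[J=Df,\qquad J_{ji}=D_if_j,\qquad \Phi=(D_1u_1,\dots,D_nu_n).\]
In an oligopoly whose demand comes from a quasi-linear utility function, $J$ is a Hessian and hence symmetric.

A \emph{pattern} assigns to each Player $j$ a strategic variable
\[\sigma_j=F_j(t_j,s_j)\in\R^{d_j},\]
where $F_j$ is smooth. We view $\sigma=(\sigma_1,\dots,\sigma_n)$ as a function of $t$, and call the pattern \emph{regular} at $t$ if $D\sigma(t)$ is invertible. The \emph{$t$-pattern} has $\sigma_j=t_j$ for all $j$, and the \emph{$s$-pattern} has $\sigma_j=s_j$ for all $j$. All $2^n$ choices between $t_j$ and $s_j$ are patterns. Revenue, or the intercept of a supply function, may also serve as $\sigma_j$.

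An outcome $t^*$ is an \emph{equilibrium} of a pattern if the pattern is regular at $t^*$ and, for each $i$, $t^*$ is a local maximizer of $u_i$ subject to $\sigma_j(t)=\sigma_j(t^*)$ for all $j\neq i$. This includes every interior Nash equilibrium of a regular pattern. At an equilibrium
\begin{equation}
Du_i\,\xi=0\quad\text{for every }\xi\in\R^d\text{ such that }D\sigma_j\,\xi=0\text{ for all }j\neq i.\label{foc}
\end{equation}

We call $\lambda=(\lambda_1,\dots,\lambda_n)\in\R^d$ \emph{anonymous} at $t$ if there are vectors $\mu_j\in\R^{d_j}$ with
\begin{equation}
J_{ji}(t)\lambda_i=\mu_j\quad\text{for all }i\neq j.\label{anon}
\end{equation}
If one rival $i$ moves slightly in the direction $\lambda_i$, then Player $j$ cannot tell from $(t_j,s_j)$, to first order, which rival it was. The anonymous vectors form a linear space $L(t)$, which does not depend on the payoffs. We write $\lambda^i\in\R^d$ for the vector whose $i$-th block is $\lambda_i$ and whose other blocks are zero.

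We use two classical results. The first is the Frobenius theorem (\citealp[Chapter 19]{lee}).

\begin{lemma}\label{l1}
Let $\theta$ be a smooth $\R^r$-valued one-form of rank $r$ on an open subset of $\R^d$. Suppose that $d\theta(\xi,\xi')=0$ whenever $\theta(\xi)=\theta(\xi')=0$. Then near each point there is a smooth $\R^r$-valued function $\Lambda$ with $\ker D\Lambda=\ker\theta$.
\end{lemma}

The second is the theorem of \cite{rado} on independent representatives.

\begin{lemma}\label{l2}
Let $V_1,\dots,V_q$ be subspaces of $\R^n$ such that $\dim\sum_{j\in S}V_j\geq|S|$ for every $S\subset\{1,\dots,q\}$. Then there are linearly independent vectors $y^j\in V_j$, $j=1,\dots,q$.
\end{lemma}

The next lemma is the basic observation. A change of pattern alters all $n$ anonymous deviations by one and the same vector.

\begin{lemma}\label{l3}
Let $\lambda\in L(t)$, and let the pattern be regular at $t$. Then there is $v\in\R^d$ such that $D\sigma_j(t)(\lambda^i+v)=0$ for all $i\neq j$.
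\end{lemma}

\begin{proof}
For $i\neq j$ the $j$-th block of $\lambda^i$ is zero. By (\ref{anon}),
\[D\sigma_j\,\lambda^i=\frac{\partial F_j}{\partial s_j}J_{ji}\lambda_i=\frac{\partial F_j}{\partial s_j}\mu_j.\]
The right-hand side does not depend on $i$. Call it $w_j$, and take $v=-(D\sigma)^{-1}w$.
\end{proof}

\section{The main results}\label{main}

We begin with the law itself.

\begin{theorem}\label{t1}
\begin{enumerate}
\item If $t$ is an equilibrium of any pattern, then
\begin{equation}
\Phi(t)\lambda=\sum_{i=1}^nD_iu_i(t)\,\lambda_i=0\quad\text{for all }\lambda\in L(t).\label{law}
\end{equation}
\item Fix $t$ with $J(t)$ invertible, and let $z^1,\dots,z^n\in\R^d$. Suppose that $\sum_iDu_i(t)z^i=0$ in every zero-sum game in which $t$ is an equilibrium of the $t$-pattern or of the $s$-pattern. Then there is $\lambda\in L(t)$ such that $\sum_iDu_i(t)z^i=\Phi(t)\lambda$ in every zero-sum game.
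\end{enumerate}
\end{theorem}

\begin{proof}
\begin{enumerate}
\item Take $v$ from Lemma \ref{l3}. By (\ref{foc}), $Du_i(\lambda^i+v)=0$ for each $i$. Add these equations. The terms in $v$ cancel because $\sum_iDu_i=0$, and (\ref{law}) remains.

\item Let $i,j,k$ be distinct, and let $q$ be a row vector of length $d_j$. Consider the game with $u_i=qt_j$, $u_k=-qt_j$ and all other payoffs zero. In the $t$-pattern nobody can change his own payoff, so $t$ is an equilibrium. Since $q$ is arbitrary, $z^i$ and $z^k$ have the same $j$-th block. Let $v_j$ be the common $j$-th block of the $z^i$ with $i\neq j$. Then $z^i=\lambda^i+v$ for some $\lambda$, and $\sum_iDu_i\,z^i=\Phi\lambda$ in every zero-sum game.

Next take $u_i=qf_j$, $u_k=-qf_j$ and all other payoffs zero. Now $t$ is an equilibrium of the $s$-pattern, and we get $J_{ji}\lambda_i=J_{jk}\lambda_k$. Hence $\lambda\in L(t)$.\qedhere
\end{enumerate}
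\end{proof}

We call (\ref{law}) the \emph{conservation law}. It consists of $\dim L(t)$ equations. At the level of first-order conditions, the known equivalence results are cases in which it forces $\Phi=0$. In a symmetric game at a symmetric outcome, every vector with equal blocks is anonymous and the $D_iu_i$ are equal, so they vanish. In the scalar version of the game of \cite{st18a}, with $t_1=t_2$ and $J_{13}\neq0$, the vector $(1,1,J_{12}/J_{13})$ is anonymous. If Players 1 and 2 use $t_1$ and $t_2$, then $D_3u_3=0$ whichever variable Player 3 uses. The law then gives $D_1u_1=D_2u_2=0$.

Next we ask when a law exists. The answers for two, three and more players are different.

\begin{theorem}\label{t2}
\begin{enumerate}
\item If $n=2$, then $L(t)=\R^d$.
\item If $n=3$ and $J(t)$ is symmetric, then
\[\dim L(t)\equiv d \pmod 2.\]
In particular $L(t)\neq\{0\}$ when $d$ is odd. If $d$ is even and every $d_i\leq d/2$, then $L(t)=\{0\}$ for all symmetric $J(t)$ outside a proper algebraic subset.
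\item Let $n\geq3$, let all $d_i=r$, and let all $J_{ji}$ with $i\neq j$ be invertible on $T$. Then $\dim L(t)\leq r$. If $n\geq4$, then $\dim L(t)=r$ for all $t$ near $t^*$ if and only if there are a smooth $\R^r$-valued function $\Lambda$ and smooth functions $h_j$ such that, near $t^*$,
\begin{equation}
f_j(t)=h_j(t_j,\Lambda(t)),\quad j=1,\dots,n.\label{agg}
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
\begin{enumerate}
\item With two players (\ref{anon}) imposes no restriction.

\item With three players $L(t)$ is the kernel of the $d\times d$ matrix
\[K=\begin{pmatrix}0&J_{12}&-J_{13}\\-J_{21}&0&J_{23}\\J_{31}&-J_{32}&0\end{pmatrix}.\]
Symmetry of $J$ makes $K$ skew-symmetric, so its rank is even.

Let $d$ be even and all $d_i\leq d/2$. Divide the $d$ coordinates into pairs so that, for distinct $i,j,k$, exactly $d/2-d_k$ pairs join a coordinate of Player $i$ to one of Player $j$. Let the off-diagonal entries of $J$ be nonzero exactly on these pairs. Then $K$ has one nonzero entry in each row and column. So $\det K$ is a nonzero polynomial on the space of symmetric matrices.

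\item Let $\lambda\in L(t)$. For each $i\neq1$ choose $j\notin\{1,i\}$. By (\ref{anon}), $\lambda_i=Q_i\lambda_1$ with $Q_i=J_{ji}^{-1}J_{j1}$. Thus $\dim L(t)\leq r$.

Suppose that (\ref{agg}) holds. Then $J_{ji}=(\partial h_j/\partial\Lambda)D_i\Lambda$ for $i\neq j$, so every $D_i\Lambda$ is invertible. For each $z\in\R^r$ the vector with blocks $\lambda_i=(D_i\Lambda)^{-1}z$ is anonymous. Hence $\dim L(t)=r$.

Conversely, suppose that $\dim L(t)=r$ near $t^*$, and put $Q_1=I$. Every value of $\lambda_1$ occurs in $L(t)$, so the invertible matrix $M_j=J_{ji}Q_i$ does not depend on $i\neq j$. Define
\[\theta=\sum_iQ_i^{-1}dt_i,\qquad N_j=J_{jj}-M_jQ_j^{-1}.\]
Then
\begin{equation}
df_j=M_j\theta+N_j\,dt_j,\label{df}
\end{equation}
and exterior differentiation gives
\[0=dM_j\wedge\theta+M_j\,d\theta+dN_j\wedge dt_j.\]
Therefore $d\theta(\xi,\xi')=0$ for any $\xi,\xi'\in\ker\theta$ whose $j$-th blocks are both zero.

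The space $\ker\theta$ is spanned by vectors supported on block 1 and one other block. Two such vectors occupy at most three blocks. Since $n\geq4$, some block is zero in both. So $d\theta$ vanishes on $\ker\theta$, and Lemma \ref{l1} gives $\Lambda$ with $\ker D\Lambda=\ker\theta$. Each $D_i\Lambda$ is invertible, so $t\mapsto(t_j,\Lambda(t))$ is a submersion. By (\ref{df}), $df_j$ vanishes along its fibers. This proves (\ref{agg}) near $t^*$.\qedhere
\end{enumerate}
\end{proof}

We call $\Lambda$ an \emph{aggregator}\footnote{Demand systems with one aggregator are studied under the name of generalized separability. See \cite{pol}.}. Section \ref{ex} gives a three-player example that has a law and no aggregator.

Theorem \ref{t1} leaves open whether the equilibria satisfy further restrictions that are nonlinear or special to the given payoffs. We now show that locally they do not. Call an equilibrium $t^*$ of the $t$-pattern \emph{nondegenerate} if the following conditions hold.
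\begin{description}
\item[(N1)] Each Hessian $D_i^2u_i(t^*)$ is negative definite, and $D\Phi(t^*)$ is invertible.
\item[(N2)] $\dim L(t)$ is constant near $t^*$.
\item[(N3)] $L(t^*)$ contains every $\lambda$ that solves, at $t^*$, the $d_j\times d_j$ matrix equations
\begin{equation}
\sum_{i\neq j}(J_{ji}\lambda_i)\,D_ju_i=0,\quad j=1,\dots,n.\label{nd}
\end{equation}
\end{description}
At $t^*$ we have
\begin{equation}
\sum_{i\neq j}D_ju_i=-D_ju_j=0,\label{col}
\end{equation}
so every anonymous vector solves (\ref{nd}). Condition (N2) is automatic if $L(t^*)=\{0\}$. With scalar variables and nonzero cross effects, it also holds if there is an aggregator, or if $n=3$ and $J$ is symmetric. Condition (N3) holds in the following cases.

\begin{lemma}\label{l4}
Let $t^*$ be an equilibrium of the $t$-pattern.
\begin{enumerate}
\item If $n=3$, and for each $j$ there is $i\neq j$ with $D_ju_i(t^*)\neq0$, then (N3) holds.
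\item Let $n\geq3$, all $d_i=1$, and $J_{ji}(t^*)\neq0$ for $i\neq j$. Then (N3) holds for all values of $(D_ju_i(t^*))_{i\neq j}$ outside a proper algebraic subset of the linear space defined by (\ref{col}).
\end{enumerate}
\end{lemma}

\begin{proof}
\begin{enumerate}
\item Let $i$ and $k$ be the rivals of $j$. By (\ref{col}), equation (\ref{nd}) reads $(J_{ji}\lambda_i-J_{jk}\lambda_k)D_ju_i=0$. The row $D_ju_i$ is nonzero, so $J_{ji}\lambda_i=J_{jk}\lambda_k$.

\item Define $y^j\in\R^n$ by $y^j_j=0$ and $y^j_i=J_{ji}D_ju_i$ for $i\neq j$. As the cross derivatives vary subject to (\ref{col}), the $y^j$ range independently over
\[V_j=\Bigl\{y:\ y_j=0,\ \sum_{i\neq j}y_i/J_{ji}=0\Bigr\}.\]
The orthogonal complement of $V=\sum_jV_j$ is $L(t^*)$. So (N3) says that the $y^j$ span $V$.

Each $V_j$ has dimension $n-2\geq1$. For $k\neq j$, $V_k$ contains a vector with nonzero $j$-th entry, so $\dim(V_j+V_k)\geq n-1$. Hence $q=\dim V$ is $n-1$ or $n$, and $V_1,\dots,V_q$ satisfy the hypothesis of Lemma \ref{l2}. Some $q\times q$ minor of $(y^1,\dots,y^q)$ is therefore a nonzero polynomial. Condition (N3) holds wherever it does not vanish.\qedhere
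\end{enumerate}
\end{proof}

\begin{theorem}\label{t3}
Let $t^*$ be a nondegenerate equilibrium of the $t$-pattern. In some neighborhood of $t^*$, an outcome is an equilibrium of some pattern if and only if it satisfies (\ref{law}). These outcomes form a manifold of dimension $d-\dim L(t^*)$. Each of them is an equilibrium of a pattern of the form $\sigma_j=t_j+R_js_j$, with constant matrices $R_j$.
\end{theorem}

\begin{proof}
\begin{enumerate}
\item By (N2), $L(t)$ has a basis $\lambda^{(1)}(t),\dots,\lambda^{(q)}(t)$ that is smooth near $t^*$. Since $\Phi(t^*)=0$ and $D\Phi(t^*)$ is invertible, the $q$ functions $\Phi(t)\lambda^{(k)}(t)$ have independent derivatives at $t^*$. So near $t^*$ the solutions of (\ref{law}) form a manifold $M$ of dimension $d-q$. By Theorem \ref{t1}, every equilibrium near $t^*$ of any pattern lies in $M$.

\item Let $R$ be the block-diagonal matrix with blocks $R_j$, and consider the pattern $\sigma=t+Rf(t)$. Let $H_i(t,R)$ be the $i$-th block of $Du_i(t)(I+RJ(t))^{-1}$. This is the derivative of $u_i$ with respect to $\sigma_i$ when the other $\sigma_j$ are fixed.

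We have $H(t,0)=\Phi(t)$. By the implicit function theorem, $H(t,R)=0$ has a smooth solution $t(R)$ for small $R$, with $t(0)=t^*$. The Hessian of $u_i$ with respect to $\sigma_i$ is continuous in $(t,R)$ and negative definite at $(t^*,0)$. Thus, for small $R$, $t(R)$ is an equilibrium of this pattern and lies in $M$.

\item Since $D_iu_i(t^*)=0$, the derivative of $H_i$ at $(t^*,0)$ in the direction $R$ is
\[-\sum_{j\neq i}D_ju_i\,R_j\,J_{ji}.\]
Multiply by $\lambda_i$ and add over $i$. The result is
\[-\sum_j\operatorname{tr}\Bigl(R_j\sum_{i\neq j}(J_{ji}\lambda_i)D_ju_i\Bigr).\]
It vanishes for all $R$ exactly when $\lambda$ solves (\ref{nd}), that is, when $\lambda\in L(t^*)$. So $\partial H/\partial R$ has rank $d-q$ at $(t^*,0)$, and the derivative of $t(R)$ at $0$ has the same rank. Hence $R\mapsto t(R)$ is a submersion into $M$ at $0$, and its image contains a neighborhood of $t^*$ in $M$.\qedhere
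\end{enumerate}
\end{proof}

In particular, if $t^*$ is nondegenerate and has no nonzero anonymous vector, then every nearby outcome is an equilibrium of some pattern.

So far the pattern was fixed, the game was played once, and information was complete. We now drop these three restrictions. Nature draws a state $\omega$ from a probability space, and play takes place in finitely or infinitely many periods $\tau$. In each period the relation $f(t,\omega)$ and the zero-sum payoffs $u_i(t,\omega)$ are defined for $t\in\R^d$. They may depend on $\tau$. Each player maximizes the expected sum of his payoffs, with common weights $\kappa_\tau>0$ such that $\sum_\tau\kappa_\tau<\infty$.

At the start of a period, Player $j$ receives a signal, which is an arbitrary function of $\omega$. He then chooses an \emph{action} from a given family. An action is a set $C_j$ of pairs $(t_j,s_j)$, such as a fixed output, a fixed price or a supply function. The outcome is the $t$ such that $(t_j,f_j(t,\omega))\in C_j$ for all $j$. Player $j$ then observes his own pair $(t_j,s_j)$ and nothing else. In particular, he learns his payoffs $u_j$ only after play ends. A strategy maps his signals, past actions and past observations to actions. The signals may include lotteries, so mixed and correlated strategies are covered. All outcomes are taken to be measurable in $\omega$. We assume the following.
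\begin{description}
\item[(A1)] There are constant vectors $\lambda_j,\nu_j\in\R^{d_j}$ such that, for all $i\neq j$, $t$, $\omega$, $\tau$ and $\delta\in\R$,
\[f_j(t+\delta\lambda^j,\omega)=f_j(t+\delta\lambda^i,\omega)+\delta\nu_j.\]
\item[(A2)] Every profile of actions has exactly one outcome, and all outcomes lie in one bounded set. Each $u_i$ is continuously differentiable in $t$. On bounded sets, $u_i$ and $Du_i$ are bounded uniformly in $(\omega,\tau)$.
\end{description}
Condition (A1) holds if $f$ is affine in $t$ with a fixed matrix $J$ and $\lambda$ is anonymous. In that case $\nu_j=J_{jj}\lambda_j-\mu_j$. It also holds for the scalar relation
\begin{equation}
s_j=g_j\Bigl(\sum_it_i,\omega\Bigr)-\beta t_j,\label{semi}
\end{equation}
with arbitrary functions $g_j$, $\lambda_j=1$ and $\nu_j=-\beta$.

We call a strategy profile \emph{interior in period $\tau$} if there is $\delta_0>0$ such that the following holds almost surely for the actions $C_j$ played in that period. For $|\delta|<\delta_0$ each translate $C_j+\delta(\lambda_j,\nu_j)$ is an available action, and the outcome when one player uses his translate is continuous in $\delta$.

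\begin{theorem}\label{t4}
Assume (A1) and (A2). In every Nash equilibrium that is interior in period $\tau$, the outcome $t^\tau$ of that period satisfies
\[\E\Bigl[\sum_iD_iu_i(t^\tau,\omega)\,\lambda_i\Bigr]=0.\]
If the interiority condition holds only for $0\leq\delta<\delta_0$, then this expectation is at most zero.
\end{theorem}

\begin{proof}
\begin{enumerate}
\item Fix $\delta$, and consider the following deviation by Player $i$. Before period $\tau$ he follows his equilibrium strategy. In period $\tau$ he plays $C_i+\delta(\lambda_i,\nu_i)$ in place of $C_i$. Afterwards he follows his equilibrium strategy as if he had played $C_i$ and had observed $(t_i,s_i)-\delta(\lambda_i,\nu_i)$.

\item Fix $\omega$ and omit it from the notation. Write the outcome in period $\tau$ when Player 1 deviates as $w+\delta\lambda^1$, and put
\[y_j=f_j(w+\delta\lambda^j)-\delta\nu_j.\]
By (A1), $y_j=f_j(w+\delta\lambda^i)$ for every $i\neq j$. So at the outcome $w+\delta\lambda^i$ each Player $j\neq i$ has the pair $(w_j,y_j)$, and Player $i$ has the pair $(w_i,y_i)+\delta(\lambda_i,\nu_i)$. It follows that $w+\delta\lambda^i$ is the outcome of Player $i$'s deviation if and only if
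\[(w_j,y_j)\in C_j\quad\text{for all }j.\]
This condition does not involve $i$. It holds for $i=1$, and therefore for all $i$.

\item Whichever player deviates, every Player $j$, including the deviator, continues as if he had played $C_j$ and observed $(w_j,y_j)$. By induction on the period, all later outcomes are the same under the $n$ deviations. The earlier outcomes are also the same.

Now add the payoff of Player $i$ under his own deviation over all $i$. By the zero-sum property every period other than $\tau$ contributes zero. The equilibrium payoffs also add up to zero. Since no deviation is profitable,
\[\kappa_\tau\,\E\sum_iu_i(w+\delta\lambda^i)\leq0.\]

\item Subtract $\sum_iu_i(w)=0$ inside the expectation. This gives
\[\delta\;\E\sum_i\int_0^1D_iu_i(w+z\delta\lambda^i)\lambda_i\,dz\leq0.\]
As $\delta\to0$ we have $w\to t^\tau$ almost surely, and the integrands are bounded by (A2). Divide by $\delta$ and use dominated convergence. Positive values of $\delta$ show that the expectation in the theorem is at most zero, and negative values show that it is at least zero.\qedhere
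\end{enumerate}
\end{proof}

\section{Various examples}\label{ex}

Let Firm $i$ sell a quantity $x_i$ of one good at the price $p_i(x)$, and write $X=\sum_ix_i$. Its absolute profit is $\pi_i$ and its marginal cost is $c_i$, which may depend on $x_i$ unless we say that it is constant. It maximizes the relative profit
\[\psi_i=\pi_i-\frac1{n-1}\sum_{j\neq i}\pi_j.\]
This is a zero-sum game with $t_i=x_i$ and $s_i=p_i$.

Suppose that $p_i=h_i(x_i,\Lambda(x))$ with all $D_i\Lambda\neq0$. Put
\[e_i=p_i+x_i\frac{\partial h_i}{\partial x_i}-c_i,\qquad z_i=x_i\frac{\partial h_i}{\partial\Lambda}.\]
Here $e_i$ is the marginal profit of a firm that takes $\Lambda$ as given. We have
\[\frac{D_i\psi_i}{D_i\Lambda}=\frac{e_i}{D_i\Lambda}+z_i-\frac1{n-1}\sum_{j\neq i}z_j.\]
The vector with entries $1/D_i\Lambda$ is anonymous, and the $z_i$ cancel when we add over $i$. So the law is
\begin{equation}
\sum_i\frac{e_i}{D_i\Lambda}=0.\label{olig}
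\end{equation}
On average, the firms behave as monopolistic competitors in every pattern. We consider six cases.

\begin{enumerate}
\item Linear demand.

Let $p_i=a-x_i-b\sum_{j\neq i}x_j$ with $0<b<1$, and let marginal costs be constant. With $\Lambda=X$ we have $e_i=a-2(1-b)x_i-bX-c_i$. Thus every equilibrium of every pattern has
\begin{equation}
X=\frac{\sum_i(a-c_i)}{2+(n-2)b}.\label{total}
\end{equation}
For $n=3$ this is the total noted in the Introduction.

Let $n\geq3$, let the Cournot outputs be positive, and suppose that at most one firm has a marginal cost equal to the average $\bar c$. We check that the Cournot equilibrium is nondegenerate. With $b'=b(n-2)/(n-1)$,
\[D_i\psi_i=a-c_i-2x_i-b'\sum_{j\neq i}x_j.\]
This gives (N1), and shows that $y_i=x_i-X/n$ equals $(\bar c-c_i)/(2-b')$. The space $L$ is spanned by $(1,\dots,1)$, which gives (N2).

For $i,k\neq j$ we have $D_j\psi_i-D_j\psi_k=-nb(x_i-x_k)/(n-1)$. With (\ref{col}) this yields
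\[D_j\psi_i=-\frac{nb}{n-1}\Bigl(y_i+\frac{y_j}{n-1}\Bigr),\quad i\neq j.\]
Let $\lambda$ solve (\ref{nd}). After subtracting a vector of $L$, we may assume $\sum_i\lambda_i=0$. Then (\ref{nd}) becomes $\lambda\cdot y=n\lambda_jy_j/(n-1)$ for all $j$. Adding over $j$ gives $\lambda\cdot y=0$, so every $\lambda_jy_j=0$. At most one $y_j$ is zero, and hence $\lambda=0$. This is (N3).

By Theorem \ref{t3}, every output vector near the Cournot equilibrium that satisfies (\ref{total}) is an equilibrium of a linear pattern. Payoffs are quadratic, so it is a global Nash equilibrium of that pattern. This applies in particular to the example of \cite{st18a}.

\item A homogeneous good.

Let all prices equal $p=P(X)$. Then (\ref{olig}) gives
\[p=\frac1n\sum_ic_i(x_i).\]
Suppose $P'<0$. An interior equilibrium in smooth nondecreasing supply functions $S_j$ is an equilibrium of the regular pattern $\sigma_j=x_j-S_j(p)$, because each firm can shift its own function. So the formula holds in all such equilibria. For profit maximizers without uncertainty, in contrast, supply functions support a continuum of markups (\citealp{km}).

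\item Logit demand.

Let $p_i=a_i-\eta\log x_i+\eta\log(1-X)$ with $\eta>0$. Then $e_i=p_i-\eta-c_i$, and
\[\frac1n\sum_i(p_i-c_i)=\eta.\]
With constant marginal costs, the average price depends neither on the pattern nor on the qualities $a_i$.

\item CES demand.

Let $p_i=Ya_ix_i^{\rho-1}/\Lambda$ and $\Lambda=\sum_ja_jx_j^\rho$, where $Y>0$, $a_i>0$ and $0<\rho<1$. Then $e_i=\rho p_i-c_i$ and $D_i\Lambda=\rho\Lambda p_i/Y$. Hence
\[\frac1n\sum_i\frac{p_i-c_i}{p_i}=1-\rho.\]

\item Three firms with general demand.

Let $p=DU(x)$ for a smooth function $U$. The vector $(J_{23},J_{13},J_{12})$ is anonymous. Adding over the three cyclic orders $(i,j,k)$ of the firms, we obtain
\[\sum\bigl[J_{jk}(p_i-c_i)+(J_{ii}J_{jk}-J_{ij}J_{ik})x_i\bigr]=0.\]
No aggregator is needed. For instance, subtract $\varepsilon x_1^2x_2/2$, with $\varepsilon>0$, from the quadratic utility function that generates case 1. At positive outputs $L(x)$ is then spanned by $(b,b,b+\varepsilon x_1)$. The derivative of an aggregator would be a nonzero multiple of
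\[\theta=\frac{dx_1+dx_2}{b}+\frac{dx_3}{b+\varepsilon x_1}.\]
This is impossible because $\theta\wedge d\theta\neq0$. So the condition $n\geq4$ in Theorem \ref{t2} cannot be dropped.

\item Repeated competition with private information.

Let demand be given by (\ref{semi}), with $\beta\geq0$ and each $g_j$ smooth and nonincreasing in $X$. Firms may choose outputs, continuous nondecreasing supply functions and, if $\beta>0$, prices. Each such action can be written as $x_j=G_j(p_j+\beta x_j)$ with $G_j$ continuous and nondecreasing. Translation adds $\delta$ to $G_j$. When one firm translates, total output solves
\[X-\sum_jG_j(g_j(X,\omega))=\delta.\]
The solution is unique and continuous in $\delta$. Under the boundedness conditions of (A2), Theorem \ref{t4} therefore gives
\[\E\sum_i(p_i-\beta x_i-c_i)=0\]
in each period in which a Nash equilibrium is interior.

In case 1, with random intercepts and costs, (\ref{total}) thus holds in expectation however patient the firms are. For a homogeneous good, the expected price is at most the expected average marginal cost as long as small upward shifts are available, even if some firms produce nothing. Profit maximizers, in contrast, can sustain collusion while observing only the price (\citealp{gp}).
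\end{enumerate}

Finally we show that these conclusions depend on the zero-sum property. Let $p=a-Bx$, where all entries of the $n\times n$ matrix $B$ are nonzero, and let marginal costs be constant. Let Firm $i$ maximize $u_i=\sum_jW_{ij}\pi_j$, with fixed weights and $W_{ii}=1$. This game need not be zero-sum. Consider the Cournot pattern and the $n$ patterns in which exactly one firm sets its price. Assume that in each of them the first-order conditions have a unique solution for every cost vector $c$. Call a linear index $\ell\cdot x$, $\ell\neq0$, \emph{conserved} if for every $c$ it takes the same value at these $n+1$ solutions.

\begin{theorem}\label{t5}
Under these assumptions, a conserved index exists only if $\sum_i\gamma_iu_i\equiv0$ for some $\gamma\neq0$. If $u_i=\psi_i$ and $n\geq3$, a conserved index exists if and only if $B$ is the sum of a diagonal matrix and a matrix of rank one. It is then unique up to scale.
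\end{theorem}

\begin{proof}
\begin{enumerate}
\item Put $m=p-c$, so that $a-c=m+Bx$. As $c$ is arbitrary, we may treat $x$ and $m$ as independent variables. Then
\[D_ku_i=W_{ik}m_k-\sum_jW_{ij}B_{jk}x_j\]
is a linear form in $(x,m)$. The Cournot conditions are $D_iu_i=0$. When only Firm $k$ sets its price, the conditions are
\begin{equation}
D_ku_k=0,\qquad D_iu_i-\frac{B_{ki}}{B_{kk}}D_ku_i=0\quad(i\neq k).\label{one}
\end{equation}

\item The solutions are linear in $a-c$. So the common value of a conserved index is $q\cdot(a-c)$ for some vector $q$. The nonzero linear form $Z=\ell\cdot x-q\cdot(m+Bx)$ vanishes on the solution space of each pattern. It is therefore a linear combination of the forms that define that space. In particular, $Z=\sum_i\lambda_iD_iu_i$ with $\lambda\neq0$.

Express $Z$ also through the forms in (\ref{one}). Comparing the coefficients of $m_i$ shows that the form of Firm $i\neq k$ again has the weight $\lambda_i$. Subtracting the two expressions gives
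\[\sum_i\gamma_iD_ku_i\equiv0,\quad\text{where }\gamma_i=B_{ki}\lambda_i\text{ for }i\neq k,\]
for a suitable $\gamma_k$. The coefficient of $x_j$ in this identity is $-B_{jk}\sum_i\gamma_iW_{ij}$. Hence $\sum_i\gamma_iW_{ij}=0$ for all $j$, that is, $\sum_i\gamma_iu_i\equiv0$. We can choose $k$ so that $\lambda_i\neq0$ for some $i\neq k$. Then $\gamma\neq0$.

\item For relative profits, $\sum_i\gamma_iW_{ij}=0$ for all $j$ only if the $\gamma_i$ are equal. So for every $k$, $B_{ki}\lambda_i$ does not depend on $i\neq k$. Thus $\lambda$ is anonymous. All entries of a nonzero anonymous vector are nonzero here. By (\ref{anon}), such a vector exists exactly when $B$ is a diagonal matrix plus a matrix of rank one. By Theorem \ref{t2} it is unique up to scale, and it determines $Z$ and $\ell$.

Conversely, let $\lambda\neq0$ be anonymous. Then $\sum_i\lambda_iD_i\psi_i=\lambda\cdot(a-c)-\ell\cdot x$ for some $\ell$, and $\ell\neq0$ because the Cournot system is nonsingular. The proof of Theorem \ref{t1} uses only first-order conditions, so $\ell\cdot x$ is conserved.\qedhere
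\end{enumerate}
\end{proof}

\section{Concluding Remarks}

When symmetry is removed from a smooth zero-sum game, the equivalence of strategic variables is replaced by a conservation law, with one equation for each independent anonymous vector. Near a nondegenerate equilibrium the law describes exactly the outcomes that the choice of variables can produce. That description is local, and a global one remains open. It would also be useful to know what remains of the law in the nondifferentiable setting of \cite{st18a}.

\end{document}
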